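# The value of information and root-n inference for the explained Gini coefficient with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jacquemain, Heuchenne and Pircalabelu proved that a penalised Lorenz regression estimates the explained Gini coefficient with a normal limit, for a fixed number of smoothly distributed covariates. We consider a nonnegative response and a monotone single-index model with $s$ active covariates among $p$, with no condition on their distribution. Let $\Psi(t)$ be the largest gain in explained Gini obtainable from $t$ nats of extra information on the response, and let $t_n=s\log(2pn^2)/n$. If the squared response is uniformly integrable and $\sqrt n\,\Psi(t_n)\to0$, the best-subset Lorenz regression is asymptotically normal. A half-sample bootstrap is then valid, provided the variance does not degenerate. In the worst case over added covariates, the same condition is necessary for every estimator, in two regimes. The first is $s\le n$ and $\log p\gg(\log n)^2$, where we also show that the minimax risk is $(1/2+o(1))\Psi(t_n)+O(n^{-1/2})$. The second allows polynomial $p\ge s^3$ with $t_n\to0$, for a bounded response with conditional variance bounded below. A cross-validated version needs no tuning, at the price of one tail term. The estimators are global maximisers, and no polynomial-time algorithm is claimed.

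**MSC2020 subject classifications:** Primary 62G20, 62P20; secondary 62C20, 62G09.

**Keywords and phrases:** Gini coefficient, Lorenz regression, minimax risk, single-index models, value of information.

## 1. Introduction

The explained Gini coefficient of [13] measures how much inequality in an outcome $Y\ge0$ can be predicted from covariates $X\in\mathbb R^p$. It does not depend on the monetary unit, so we normalise $E[Y]=1$. Primes denote independent copies. For an integrable $V$ with distribution function $F_V$, let

$$\mathcal G(V):=\tfrac12E|V-V'|=\int F_V(u)\{1-F_V(u)\}\,du .\tag{1}$$

With $M:=E[Y|X]$, the explained Gini coefficient is $\mathrm{Gi}_{Y,X}:=\mathcal G(M)\le1$. We write $\mathcal M(p,s)$ for the set of laws of $(X,Y)$ under which

$$M=H(X^\intercal\theta_0),\qquad H\text{ nondecreasing},\qquad\|\theta_0\|=1,\qquad\|\theta_0\|_0\le s,$$

where $\|\cdot\|_0$ counts nonzero entries. Given an i.i.d. sample of size $n$, the Lorenz regression maximises

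$$G_n(\theta):=\frac1{n^2}\sum_{i=1}^n\sum_{j=1}^nY_i\,\mathrm{sign}\{(X_i-X_j)^\intercal\theta\},\qquad\mathrm{sign}(0)=0,\tag{2}$$

and reports $G_n(\hat\theta)/\overline Y$, with $0/0=0$. In the absence of ties, this is the estimator of [13], and (2) is a monotone rank criterion in the sense of [5].

Maximising over many covariates inflates the estimate. Jacquemain, Heuchenne and Pircalabelu [16] address this with a SCAD penalty on a smoothed criterion. Their Theorem 2.3 gives asymptotic normality of the estimated coefficient at a suitable local maximiser. It takes $p$ fixed and assumes bounded covariates, smooth densities and a smooth link. Its proof passes through consistent variable selection. This leaves open how many covariates can be afforded, and whether another estimator could afford more.

We answer both questions through a single function. For a law $P$ of $(X,Y)$, define

$$\Psi(t)=\Psi_P(t):=\sup\big\{\mathcal G(E[Y|X,W])-\mathcal G(M):\ \mathrm I(Y;W|X)\le t\big\},\qquad t\ge0 .\tag{3}$$

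Here $\mathrm I$ is conditional mutual information, and $W$ ranges over all random elements of standard Borel spaces defined jointly with $(X,Y)$. Thus $\Psi(t)$ is the most that a new covariate can add to the explained Gini coefficient if it carries $t$ nats about $Y$. Put

$$\ell:=\log(2pn^2),\qquad t_n:=s\ell/n .$$

We show that the expected overestimation by $G_n(\hat\theta)$ is at most $\Psi(t_n)$, for every law in $\mathcal M(p,s)$ and every rule selecting $s$ covariates. When $Y^2$ is uniformly integrable, the best-subset estimator is therefore asymptotically normal as soon as

$$\sqrt n\,\Psi(t_n)\to0 .\tag{4}$$

The weights need not be identified, and the active covariates need not be recovered. Conversely, in the two regimes of Section 3, no estimator is uniformly root-$n$ normal when (4) fails. When $s\le n$ and $\log p\gg(\log n)^2$, the upper and lower bounds on the risk also share their leading constant.

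The closest general result comes from the literature on inequality of opportunity. Escanciano and Terschuur [9] obtain asymptotic normality for a cross-fitted concentration index, under sufficient conditions on the convergence rate of a regression estimator. We estimate no regression function, and our condition comes with a converse. Rank estimators of the weights are studied in [10] for $p/n\to0$ and in [11] under sparsity. Estimation in the sparse monotone model is treated in [8], and excess ranking risk in [6]. For explained variance in sparse linear models, an error term of order $s\log(p)/n$ appears in [21] and [4]. It corresponds to the case $\Psi(t)\asymp t$ here. We know of no earlier necessary condition or exact risk for the explained Gini coefficient.

Our tools come from information theory. The function (3) is a value of information in the sense of Stratonovich [20]. Bounding selection bias by mutual information is due to Russo and Zou [19]; see also [24] and [3]. The reduction to a single observation follows the converse of the rate-distortion theorem [7]. The lower bound uses Wyner's soft covering [23] in the form given by Hayashi [12]. Our contribution is to show that these arguments meet at the same function for the explained Gini coefficient, and to derive the consequences for inference.

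Section 2 presents the estimators and their guarantees, Section 3 the lower bounds, and Section 4 a discussion. The proofs are in Appendices A and B.

## 2. The penalised Lorenz regression in high dimension

We first define the estimators and evaluate $\Psi$. We then give finite-sample bounds, followed by the results on inference.

### 2.1. The estimators

Let $\Theta_k:=\{\theta:\|\theta\|=1,\ \|\theta\|_0\le k\}$ and $1\le s\le p$. The best-subset and penalised programmes are

$$\hat\theta_k\in\underset{\theta\in\Theta_k}{\arg\max}\ G_n(\theta),\qquad\hat\theta^\lambda\in\underset{\theta\in\Theta_p}{\arg\max}\ \{G_n(\theta)-\lambda\|\theta\|_0\}.$$

Both criteria take finitely many values, and we fix measurable maximisers. Put $\widehat{\mathrm{Gi}}_s:=G_n(\hat\theta_s)/\overline Y$ and $\widehat{\mathrm{Gi}}{}^\lambda:=G_n(\hat\theta^\lambda)/\overline Y$.

A third estimator has no tuning parameter. Split the sample into halves $A$ and $B$, and mark by $A$ or $B$ the quantities computed on one half. Define

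$$\widehat{\mathrm{Gi}}{}^{\rm cv}:=\frac12\Big\{\max_{k\le p}\frac{G_B(\hat\theta_k^A)}{\overline Y_B}+\max_{k\le p}\frac{G_A(\hat\theta_k^B)}{\overline Y_A}\Big\}.$$

Whenever a sample is halved, its size is assumed even and at least four.

### 2.2. The size of $\Psi$

The tail of $Y$ enters through

$$T(t):=\inf_{\tau>0}T_\tau(t),\qquad T_\tau(t):=\tau t+E[(Y-\tau)_+].$$

For $t\le1$, $T(t)$ is the income share of the richest fraction $t$ of the population [18]. Hölder's inequality gives $T(t)\le E[Y^r]^{1/r}t^{1-1/r}$ for $r>1$. The function $T$ is concave, with $T(0)=0$ and $T(t)\ge\min(t,1)$.

**Proposition 2.1.** *The function $\Psi$ is nondecreasing and concave, with $\Psi(0)=0$. Moreover:*

*(a) $\Psi(t)\le7\sqrt{tE[Y^2]}$.*

*(b) Suppose that $\mathrm{Var}(Y|X)\le\sigma^2$ and $P(|M-u|\le z)\le Lz^\beta$ for all $u$ and all $z>0$, where $0<\beta\le1$. Then $\Psi(t)\le2L(8\sigma^2t)^{(1+\beta)/2}+4T(t)$.*

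*(c) Suppose that $\mathrm{Var}(Y|X)\le\sigma^2M^2$ and that $M$ has a density $f$ with $u^2f(u)\le L$. Then $\Psi(t)\le128L\sigma^2t+36T(t)$.*

*(d) Suppose that $Y\le\tau$ and $\mathrm{Var}(Y|X)\ge v_0>0$. Then, for $t\le v_0/\tau^2$,*

$$\Psi(t)\ge\tfrac14\sqrt{v_0t}\ P\big(|M-M'|\le\sqrt{v_0t}\big)\ge v_0t/(8\tau).$$

Under the conditions of (d), with all constants fixed, these bounds give the following orders as $t\to0$.

| Law of $M$ | Order of $\Psi(t)$ | Condition (4) |
|---|---|---|
| bounded density | $t$ | $s\log(np)=o(\sqrt n)$ |
| as in (b), with $P(\lvert M-M'\rvert\le z)\gtrsim z^\beta$ for small $z$ | $t^{(1+\beta)/2}$ | $s\log(np)=o(n^{\beta/(1+\beta)})$ |
| has an atom | $\sqrt t$ | fails |

Part (c) covers the simulation model of [16], in which $M$ and an independent multiplicative noise are lognormal. There, (4) holds whenever $s\log(np)\le n^{1/2-\epsilon}$ for some $\epsilon>0$.

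### 2.3. Finite-sample bounds and inference

Write

$$\psi_n:=\Psi(t_n)+1/n,\qquad\rho_n:=\Psi(t_n)+T(t_n).$$

Since $T(t_n)\ge1/n$, we have $\psi_n\le\rho_n$.

**Theorem 2.2.** *Let $(X_i,Y_i)_{i\le n}$, $n\ge2$, be i.i.d. with any law in $\mathcal M(p,s)$.*

*(a) Every random unit vector $\hat\theta$ satisfies*

$$E[G_n(\hat\theta)]\le\mathrm{Gi}_{Y,X}+\Psi\big(\ell\,E\|\hat\theta\|_0/n\big).$$

*(b) $E|G_n(\hat\theta_s)-G_n(\theta_0)|\le\psi_n$.*

*(c) If $\lambda s\ge2\psi_n$, then $E\|\hat\theta^\lambda\|_0\le2s$ and $E|G_n(\hat\theta^\lambda)-G_n(\theta_0)|\le3\lambda s$.*

*(d) $E|\max_{k\le p}G_B(\hat\theta^A_k)-G_B(\theta_0)|\le388\rho_n$.*

Only a first moment is needed. Part (a) applies to any algorithm, including the SCAD-FABS of [16] with data-driven tuning. Under the conditions of Proposition 2.1(d), $\rho_n$ has the order of $\Psi(t_n)$. Cross-validation then adapts to both $s$ and $\Psi$ at the cost of a constant factor.

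To state the limit theorem, define

$$\zeta:=(Y-M)\,E[\mathrm{sign}\{(X-X')^\intercal\theta_0\}|X]+E\big[|M-M'|\,\big|X\big]-\mathrm{Gi}_{Y,X}\,(Y+1).\tag{5}$$

This variable is centred. Let $\sigma_\zeta^2$ be its variance.

**Theorem 2.3.** *Let $p$, $s$ and the law in $\mathcal M(p,s)$ depend on $n$. Assume that $Y^2$ is uniformly integrable and that (4) holds. Let $\widehat{\mathrm{Gi}}$ be one of the following:*

- *$\widehat{\mathrm{Gi}}_s$;*
- *$\widehat{\mathrm{Gi}}{}^\lambda$, with $4\psi_n\le\lambda s=o(n^{-1/2})$;*
- *$\widehat{\mathrm{Gi}}{}^{\rm cv}$, provided that also $\sqrt n\,T(t_n)\to0$.*

*Then*

$$\sqrt n\,[\widehat{\mathrm{Gi}}-\mathrm{Gi}_{Y,X}]=\frac1{\sqrt n}\sum_{i=1}^n\zeta_i+o_p(1).\tag{6}$$

*Suppose further that $\liminf\sigma_\zeta>0$. Let $\widehat{\mathrm{Gi}}{}^*$ be the same estimator, refitted on $n/2$ observations drawn without replacement. Then $\sqrt n[\widehat{\mathrm{Gi}}-\mathrm{Gi}_{Y,X}]/\sigma_\zeta\xrightarrow{d}N(0,1)$, and*

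$$\sup_x\Big|P\big(\sqrt n[\widehat{\mathrm{Gi}}{}^*-\widehat{\mathrm{Gi}}]\le x\ \big|\ \text{data}\big)-\Phi(x/\sigma_\zeta)\Big|\xrightarrow{p}0,$$

*where $\Phi$ is the standard normal distribution function.*

Quantiles of the half-sample replicates, a scheme studied in [22], thus give asymptotically exact confidence intervals. The influence function (5) is that of the concentration index at the true weights, as in [9]. It differs from Equation (31) of [16]: it includes the effect of $\overline Y$ and has no term for the estimation of $\theta_0$.

For fixed $p$, condition (4) carries a superfluous logarithm. A classical argument removes it. We record this so that the setting of [16], with $Y\ge0$, is fully covered.

**Proposition 2.4.** *Fix a law in $\mathcal M(p,s)$ such that $E[Y^2]<\infty$ and $M$ has no atom. Then (6) holds for $G_n(\hat\theta)/\overline Y$ whenever $G_n(\hat\theta)\ge G_n(\theta_0)-o_p(n^{-1/2})$.*

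When (4) fails, a valid interval is still available. Its upper limit comes from the in-sample fit and its lower limit from the hold-out fit.

**Proposition 2.5.** *Let $0<\alpha<1$ and $\kappa:=\sqrt{2/\alpha}\,(5\sigma/\sqrt n+2/n)$. For every law in $\mathcal M(p,s)$ with $\mathrm{Var}(Y)\le\sigma^2$, the interval*

$$\big[\,G_B(\hat\theta_s^A)/\overline Y_B-\kappa,\ \ \widehat{\mathrm{Gi}}_s+\kappa\,\big]$$

*contains $\mathrm{Gi}_{Y,X}$ with probability at least $1-\alpha$. Its expected length is at most $385\rho_n+4\kappa$.*

## 3. Necessity and the exact minimax risk

Start from any laws $P_n\in\mathcal M(d,s)$ with $d\le p/2$, and append $p-d$ further covariates. We consider two regimes.

- **(R1)** $s\le n$ and $\log p/(\log n)^2\to\infty$.
- **(R2)** For some constants $\eta,\tau,v_0>0$, we have $p\ge\max(n^\eta,s^3)$ and $s\log p=o(n)$. Under $P_n$, $Y\le\tau$ and $\mathrm{Var}(Y|X)\ge v_0$.

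Set $c_0=1$ under (R1) and $c_0=2$ under (R2). Let $\mathcal C_n$ consist of the laws $Q\in\mathcal M(p,s)$ under which the first $d$ covariates and $Y$ have law $P_n$, and

$$\Psi_Q(t_n)\le c_0\Psi_{P_n}(t_n)+3/n .$$

Write $\mathrm{Gi}(Q)$ for the explained Gini coefficient under $Q$. Estimators are allowed to know $P_n$ and $s$.

We say that $\mathcal C_n$ *admits root-$n$ normal inference* if there are estimators $\hat T_n$ and uniformly bounded numbers $\sigma_n(Q)\ge0$ with the following property. Along every sequence $Q_n\in\mathcal C_n$, the Lévy distance between the law of $\sqrt n[\hat T_n-\mathrm{Gi}(Q_n)]$ and $N(0,\sigma_n^2(Q_n))$ tends to zero.

**Theorem 3.1.** *Assume (R1) or (R2), and let $Y^2$ be uniformly integrable under $P_n$. Then $\mathcal C_n$ admits root-$n$ normal inference if and only if $\sqrt n\,\Psi_{P_n}(t_n)\to0$.*

The next result describes the error beyond this threshold. Let

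$$\mathcal R_n:=\inf_{\hat T}\sup_{Q\in\mathcal C_n}E_Q|\hat T-\mathrm{Gi}(Q)| .$$

**Theorem 3.2.** *Let $E[Y^2]$ be bounded under $P_n$. Under (R1),*

$$\mathcal R_n=\big(\tfrac12+o(1)\big)\Psi_{P_n}(t_n)+O(n^{-1/2}).$$

*Under (R2), there is $c=c(\eta,\tau,v_0)>0$ such that, for large $n$,*

$$c\,\Psi_{P_n}(t_n)\le\mathcal R_n\le\Psi_{P_n}(t_n)+O(n^{-1/2}).$$

*Both upper bounds are attained by $\widehat{\mathrm{Gi}}_s-c_0\Psi_{P_n}(t_n)/2$.*

Under (R1), the baseline law may be discrete, heteroscedastic or heavy-tailed. Up to terms of order $n^{-1/2}$, the uncorrected estimator $\widehat{\mathrm{Gi}}_s$ is asymptotically within a factor two of the minimax risk. The reason is that the gain which irrelevant covariates can produce by chance equals the gain which relevant covariates can provide without being detectable.

## 4. Discussion

Condition (4) replaces the fixed dimension and the smoothness assumptions of [16] by one requirement, which is also necessary in the regimes of Section 3. The same function $\Psi$ accounts for weak signal, near-ties in predicted income and heavy tails.

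Three limitations remain. First, our estimators solve combinatorial programmes; for the output of a stagewise algorithm we bound only the overestimation. Second, the lower bounds choose the appended covariates in the least favourable way, and a particular design may allow a smaller error. Third, we prove consistency of the half-sample bootstrap, and not of the pairs bootstrap used in [16].

## Appendix A: Properties of the penalised Lorenz regression

Write $\varepsilon:=Y-M$. For $c\in\{1,2\}$, let $G_n^{(c)}$ be the criterion (2) computed from the responses $M_i+c\varepsilon_i$. Define

$$\Psi_c(t):=\sup\{\mathcal G(M+cg)-\mathcal G(M):\ g=E[\varepsilon|X,W],\ \mathrm I(Y;W|X)\le t\}.$$

Then $\Psi_1=\Psi$. Since $c\mapsto\mathcal G(M+cg)$ is convex, $\Psi\le\Psi_2/2$.

By (1), $\mathcal G$ is concave in the law of its argument. Given two auxiliary variables, choose between them with an independent coin, and include the coin in $W$. This averages the informations and mixes the laws of $E[Y|X,W]$. Hence $\Psi$ is concave. It is clearly nondecreasing with $\Psi(0)=0$. In particular, it is subadditive and $\Psi(at)\le a\Psi(t)$ for $a\ge1$.

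Let $m(x):=H(x^\intercal\theta_0)$ and $G(\theta):=E[Y\,\mathrm{sign}\{(X-X')^\intercal\theta\}]$. Put

$$h_\theta(x,x'):=\tfrac12|m(x)-m(x')|-\tfrac12\{m(x)-m(x')\}\,\mathrm{sign}\{(x-x')^\intercal\theta\}.$$

Then $0\le h_\theta\le|m(x)-m(x')|$, and $h_{\theta_0}=0$ because $H$ is nondecreasing. Consequently,

$$\Delta(\theta):=\mathrm{Gi}_{Y,X}-G(\theta)=E[h_\theta(X,X')]\ge0,\qquad\Delta(\theta_0)=0,\qquad E[G_n^{(c)}(\theta)]=(1-\tfrac1n)G(\theta).\tag{7}$$

**Lemma A.1.** *Any $N$ linear forms on $\mathbb R^k$ generate at most $(2N+1)^k$ sign vectors in $\{-1,0,1\}^N$.*

*Proof.* Let $f(N,k)$ be the largest possible number, so that $f(0,k)=f(N,0)=1$. The cells defined by the first $N-1$ forms are convex. A further nonzero form can split a cell only if the cell meets its kernel, and it splits it into at most three parts. Thus $f(N,k)\le f(N-1,k)+2f(N-1,k-1)$, and the bound follows by induction. □

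For a random $\hat\theta$, let $\hat\pi$ be the array $\hat\pi_{ij}:=\mathrm{sign}\{(X_i-X_j)^\intercal\hat\theta\}$. Let $\mathbf X:=(X_1,\dots,X_n)$, and write $\mathrm{Ent}$ for Shannon entropy.

**Lemma A.2.** *For every random unit vector $\hat\theta$ and $c\in\{1,2\}$,*

$$E[G^{(c)}_n(\hat\theta)]\le\mathrm{Gi}_{Y,X}+\Psi_c\big(\mathrm{Ent}(\hat\pi|\mathbf X)/n\big),\qquad\mathrm{Ent}(\hat\pi|\mathbf X)\le\ell\,E\|\hat\theta\|_0 .$$

*Proof.* Let $V_i:=M_i+cE[\varepsilon_i|\mathbf X,\hat\pi]$, with empirical distribution function $F_n$. Let $i^*$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Then $V_{i^*}$ has distribution function $E[F_n]$. Conditioning on $(\mathbf X,\hat\pi)$, and using the antisymmetry of $\hat\pi$ and Jensen's inequality,

$$E[G^{(c)}_n(\hat\theta)]=E\Big[\frac1{2n^2}\sum_{i,j}(V_i-V_j)\hat\pi_{ij}\Big]\le E\int F_n(1-F_n)\le\mathcal G(V_{i^*}).$$

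The pair $(X_{i^*},Y_{i^*})$ has the law of $(X,Y)$. With $W:=(i^*,\mathbf X,\hat\pi)$, we have $V_{i^*}=M_{i^*}+cE[\varepsilon_{i^*}|X_{i^*},W]$. Given $\mathbf X$, the $Y_i$ are independent and the law of $Y_i$ depends only on $X_i$. Therefore

$$\mathrm I(Y_{i^*};W|X_{i^*})=\frac1n\sum_i\mathrm I(Y_i;\hat\pi|\mathbf X)\le\frac1n\mathrm I(Y_1,\dots,Y_n;\hat\pi|\mathbf X)\le\frac1n\mathrm{Ent}(\hat\pi|\mathbf X).$$

This proves the first claim.

For the second, fix $\mathbf X$. By Lemma A.1 with $N=n(n-1)/2$, the set $\Theta_k$ generates at most $(pn^2)^k$ arrays. Let $k(\pi)$ be the least $k$ for which it generates $\pi$. Then $\sum_\pi e^{-\ell k(\pi)}\le\sum_{k\ge1}2^{-k}=1$. Gibbs' inequality gives $\mathrm{Ent}(\hat\pi|\mathbf X)\le\ell E[k(\hat\pi)]\le\ell E\|\hat\theta\|_0$. □

We next compare $\Psi$ with a more explicit quantity. For $b\ge0$ defined jointly with $X$, let

$$\Lambda(b):=E[(b+b'-|M-M'|)_+].$$

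This functional is monotone, and $\Lambda(b_1+b_2)\le\Lambda(b_1)+2E[b_2]$. For $\tau>0$, let $\varepsilon_\tau:=Y\wedge\tau-E[Y\wedge\tau|X]$ and $v:=E[\varepsilon_\tau^2|X]$. Note that $v\le\mathrm{Var}(Y|X)$ and $v\le\tau M$. Define

$$\Omega_\tau(t):=\sup\{\Lambda(av):\ 0\le a\le1/\tau,\ E[a^2v]\le t\},$$

where $a$ ranges over random variables defined jointly with $X$.

When $\mathrm I(Y;W|X)<\infty$, let $r$ be the density of the law of $(X,Y,W)$ with respect to the law that has the same $(X,Y)$ and $(X,W)$ marginals and makes $Y$ and $W$ independent given $X$. Expectations involving $r=r(X,Y,W)$ refer to the original joint law. Thus $\mathrm I(Y;W|X)=E[\log r]$.

**Lemma A.3.** *Let $\tau>0$ and $t\ge0$.*

*(a) For each $a$ allowed in $\Omega_\tau(t)$, there is a $W$ such that $E[r]\le1+t$, $\mathrm I(Y;W|X)\le t$ and $\mathcal G(E[Y|X,W])-\mathcal G(M)\ge\Lambda(av)/4$. In particular, $\Omega_\tau\le4\Psi$.*

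*(b) $2\Psi(t)\le\Psi_2(t)\le\Omega_\tau(8t)+8T_\tau(t)$.*

*(c) $\Psi_2(t)\le32\Psi(t)+8T(t)$.*

*Proof.* Write $D:=M-M'$.

(a) Draw $a$ from its law given $X$, independently of $Y$. Then draw $\xi=\pm1$ with $P(\xi=1|X,a,Y)=(1+a\varepsilon_\tau)/2$, and set $W:=(a,\xi)$. The sign $\xi$ is uniform and independent of $(X,a)$, and $r=1+\xi a\varepsilon_\tau$. Hence $E[r]=1+E[a^2v]\le1+t$, and $E[\log r]\le t$.

Moreover, $E[Y|X,W]=M+\xi b$, where $b:=a\,\mathrm{Cov}(Y,Y\wedge\tau|X)$. We have $b\ge av$, because $(Y-\tau)_+$ and $Y\wedge\tau$ are both nondecreasing in $Y$. Now use the identity $\frac12(|D+e|+|D-e|)-|D|=(|e|-|D|)_+$ and average over the two signs:

$$\mathcal G(M+\xi b)-\mathcal G(M)=\tfrac14E\big[(b+b'-|D|)_++(|b-b'|-|D|)_+\big]\ge\tfrac14\Lambda(av).$$

(b) Take $W$ with $\mathrm I(Y;W|X)\le t$, and let $g:=E[\varepsilon|X,W]$. For all real $D$ and $e$,

$$|D+e|-|D|-e\,\mathrm{sign}(D)\le2(|e|-|D|)_+ .$$

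Apply this with $e=2g-2g'$. Since $E[g|X]=0$, it gives $\mathcal G(M+2g)-\mathcal G(M)\le\Lambda(2|g|)$.

Split $g=g_1+g_2$ with $g_1:=E[\varepsilon_\tau|X,W]$. Then $E|g_2|\le2E[(Y-\tau)_+]$. Let $K$ be the Kullback–Leibler divergence of the law of $Y$ given $(X,W)$ from its law given $X$, so that $E[K]\le t$. The entropy inequality and Bernstein's bound on the moment generating function [2] give

$$z|g_1|\le K+\frac{vz^2}{2(1-\tau z/3)},\qquad0<z<3/\tau .$$

Optimising over $z$ yields $|g_1|\le\sqrt{2vK}+\tau K/3$.

Set $a:=\min(\sqrt{8K/v},1/\tau)$, with $a=0$ if $v=0$. Then $E[a^2v]\le8t$. Since $\sqrt{8vK}\le v/\tau+2\tau K$, we have $\sqrt{8vK}\le av+2\tau K$ in all cases. Hence $2|g|\le av+\frac83\tau K+2|g_2|$, and

$$\Lambda(2|g|)\le\Omega_\tau(8t)+\tfrac{16}3\tau t+8E[(Y-\tau)_+]\le\Omega_\tau(8t)+8T_\tau(t).$$

(c) Combine (a) and (b), use $\Psi(8t)\le8\Psi(t)$, and take the infimum over $\tau$. □

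*Proof of Proposition 2.1.* The general properties of $\Psi$ were shown above. By Lemma A.3(b), $\Psi(t)\le\frac12\Omega_\tau(8t)+4T_\tau(t)$. For (a)–(c), we bound $\Lambda(b)$ for $b=av$ with $E[a^2v]\le8t$, and then take the infimum over $\tau$.

(a) By Cauchy–Schwarz, $\Lambda(b)\le2E[b]\le2\sqrt{8tE[Y^2]}$. Also, $T(t)\le\sqrt{tE[Y^2]}$.

(b) Since $(b+b'-|D|)_+\le(b-|D|/2)_++(b'-|D|/2)_+$, we have

$$\Lambda(b)\le2E\big[b\,P(|D|\le2b\,|\,X,b)\big].\tag{8}$$

This is at most $4LE[b^{1+\beta}]\le4LE[b^2]^{(1+\beta)/2}$, and $E[b^2]\le8\sigma^2t$.

(c) If $b\le M/4$, then $f\le4L/M^2$ on $[M-2b,M+2b]$. The integrand in (8) is then at most $16Lb^2/M^2\le16L\sigma^2a^2v$. If $b>M/4$, it is at most $b\le4b^2/M\le4\tau a^2v$. Thus $\frac12\Omega_\tau(8t)\le128L\sigma^2t+32\tau t$.

(d) Let $z:=\sqrt{v_0t}\le\tau$. The choice $a=z/v$ is allowed in $\Omega_\tau(t)$. The interval $[0,\tau]$ splits into at most $2\tau/z$ intervals of length at most $z$. By Cauchy–Schwarz, $M$ and $M'$ fall in the same one with probability at least $z/(2\tau)$. Hence

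$$\Omega_\tau(t)\ge E[(2z-|D|)_+]\ge zP(|D|\le z)\ge v_0t/(2\tau).\tag{9}$$

Lemma A.3(a) completes the proof. □

**Proposition A.4.** *For $n\ge2$, $E[\Delta(\hat\theta_s)]\le192\rho_n$.*

*Proof.* Let $\Delta_n(\theta):=n^{-2}\sum_{i,j}h_\theta(X_i,X_j)$. As (2) is linear in the responses,

$$G_n^{(2)}(\theta)-G_n^{(2)}(\theta_0)=2\{G_n(\theta)-G_n(\theta_0)\}+\Delta_n(\theta).$$

The term in braces is nonnegative at $\hat\theta_s$. Lemmas A.2 and A.3(c), together with (7), give

$$E[\Delta_n(\hat\theta_s)]\le\Psi_2(t_n)+1/n\le32\Psi(t_n)+9T(t_n).\tag{10}$$

We pass from $\Delta_n$ to $\Delta$ by symmetrisation with an offset, as in [17]. All suprema below are over $\Theta_s$ and are universally measurable. Let $\bar h_\theta:=h_\theta\wedge\tau$ and $N:=\lfloor n/2\rfloor\ge n/3$. The U-statistic $U_n\bar h_\theta$ is an average, over permutations, of means of $N$ independent terms [15]. Let $u_i$ and $u_i'$, $i\le N$, be the values of $\bar h_\theta$ on $2N$ independent pairs, and let $\xi_i$ be independent uniform signs. By Jensen's inequality and exchangeability,

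$$\begin{aligned}E\sup_\theta\big\{\tfrac13E[\bar h_\theta]-U_n\bar h_\theta\big\}&\le E\sup_\theta\frac1N\sum_i\big(\tfrac13u_i'-u_i\big)\\&=E\sup_\theta\frac1N\sum_i\big\{\tfrac23\xi_i(u_i'-u_i)-\tfrac13(u_i+u_i')\big\}.\end{aligned}$$

Condition on the pairs. By Lemma A.1, the vector $(u_i,u_i')_{i\le N}$ takes at most $p^s(4N+1)^s\le e^{s\ell}$ values. Since $(u_i'-u_i)^2\le\tau(u_i+u_i')$, the moment generating function of the $i$th summand at $z$ is at most

$$\exp\big\{(\tfrac29z^2\tau-\tfrac13z)(u_i+u_i')\big\},$$

which equals one at $z=3/(2\tau)$. The expected supremum is therefore at most $s\ell/(zN)\le2\tau t_n$.

Next, $h_\theta(X,X')\le\max(M,M')$, so $\Delta(\theta)-E[\bar h_\theta]\le2E[(M-\tau)_+]\le2E[(Y-\tau)_+]$. Also, $\Delta_n(\theta)\ge U_n\bar h_\theta/2$. It follows that $E\sup_\theta\{\Delta(\theta)/6-\Delta_n(\theta)\}\le T_\tau(t_n)$. Take the infimum over $\tau$ and add (10). □

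*Proof of Theorem 2.2.* Part (a) is Lemma A.2 with $c=1$. By (7), $E[G_n(\theta_0)]\ge\mathrm{Gi}_{Y,X}-1/n$. Part (b) follows, since $G_n(\hat\theta_s)\ge G_n(\theta_0)$.

(c) Let $Z:=G_n(\hat\theta^\lambda)-G_n(\theta_0)$ and $x:=E\|\hat\theta^\lambda\|_0/s$. Optimality gives $Z\ge\lambda(\|\hat\theta^\lambda\|_0-s)$. By (a) and concavity,

$$\lambda s(x-1)\le E[Z]\le\max(1,x)\psi_n\le\max(1,x)\lambda s/2 .$$

Hence $x\le2$ and $E[Z]\le\lambda s$. As $Z\ge-\lambda s$, we obtain $E|Z|\le3\lambda s$.

(d) Let $Z:=\max_kG_B(\hat\theta_k^A)-G_B(\theta_0)$, and condition on the half $A$. Then $G_B(\theta_0)+Z_+$ is a maximum over $p+1$ fixed vectors. Lemma A.2, with entropy at most $\log(p+1)\le\ell$, gives

$$E[Z_+]\le\Psi(2\ell/n)+2/n\le2\rho_n .$$

Since $t_{n/2}\le2t_n$, we have $\rho_{n/2}\le2\rho_n$. By (7) and Proposition A.4, $E[Z]\ge-E[\Delta(\hat\theta_s^A)]\ge-384\rho_n$. Finally, $|Z|=2Z_+-Z$. □

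*Proof of Theorem 2.3.* The statistic $\frac n{n-1}G_n(\theta_0)$ is a U-statistic with kernel $\frac12(Y-Y')\,\mathrm{sign}\{(X-X')^\intercal\theta_0\}$. Twice the conditional mean of this kernel given $(X,Y)$ is the sum of the first two terms of (5). The degenerate part of its Hoeffding decomposition has variance $O(E[Y^2]/n^2)$. Therefore

$$G_n(\theta_0)-\mathrm{Gi}_{Y,X}\overline Y=\frac1n\sum_i\zeta_i+O_p(1/n).\tag{11}$$

As $|\zeta|\le2(Y+M+1)$ and $M^2\le E[Y^2|X]$, the variables $\zeta^2$ are uniformly integrable. Also, $\overline Y\to1$ in probability. Combining (11) with Theorem 2.2(b) or (c) gives (6) for the first two estimators. For the third, apply (11) and Theorem 2.2(d) to each half, and average. Normality follows from Lindeberg's theorem.

Unconditionally, the half-sample is i.i.d. It satisfies the same conditions, since $\psi_{n/2}\le2\psi_n$ and $\rho_{n/2}\le2\rho_n$. Let $\xi_i=1$ if observation $i$ is drawn, and $\xi_i=-1$ otherwise. Subtracting the two expansions gives

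$$\sqrt n\,[\widehat{\mathrm{Gi}}{}^*-\widehat{\mathrm{Gi}}]=n^{-1/2}\sum_i\xi_i\zeta_i+o_p(1).$$

Following [14], take a second independent draw $\xi'$. The average $n^{-1}\sum_i\xi_i\xi_i'$ has mean zero and variance $1/(n-1)$. Apply Lindeberg's theorem conditionally on $(\xi,\xi')$. It shows that the two replicates, divided by $\sigma_\zeta$, converge jointly to independent standard normal variables.

The conditional distribution function of a standardised replicate at $x$ thus has first moment tending to $\Phi(x)$ and second moment tending to $\Phi(x)^2$. It converges in probability to $\Phi(x)$. The convergence is uniform in $x$ by monotonicity and the continuity of $\Phi$. □

*Proof of Proposition 2.4.* The kernels $\frac12(y-y')\,\mathrm{sign}\{(x-x')^\intercal\theta\}$ form a VC-subgraph class with a square-integrable envelope. For such classes, the central limit theorem for U-processes [1] implies that $\sqrt n(G_n-G)$ is uniformly bounded in probability. It also implies asymptotic equicontinuity for the $L_2(P\otimes P)$ distance between kernels. The first property gives $\Delta(\hat\theta)=o_p(1)$.

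If $|M-M'|>z$ and $\theta$ and $\theta_0$ assign different signs to the pair, then $h_\theta\ge z/2$. The probability of different signs is thus at most $P(|M-M'|\le z)+2\Delta(\theta)/z$. Since $M$ has no atom and $E[Y^2]<\infty$, the distance between the kernels at $\hat\theta$ and $\theta_0$ is $o_p(1)$.

Equicontinuity now gives $G_n(\hat\theta)-G_n(\theta_0)=-\Delta(\hat\theta)+o_p(n^{-1/2})\le o_p(n^{-1/2})$. The reverse inequality is assumed, and (11) concludes. □

**Lemma A.5.** *Let $F$ be $G_n(\hat\theta_s)$, or $G_n(\theta)$ for a fixed $\theta$. Then*

$$E\big[(F/\overline Y-E[F])^2\big]^{1/2}\le3\sqrt{\mathrm{Var}(Y)/n}.$$

*Proof.* Replacing observation $i$ by an independent copy changes $F$ by at most $n^{-2}\sum_{j\ne i}(|Y_i-Y_j|+|Y_i'-Y_j|)$. The second moment of this bound is at most $8\mathrm{Var}(Y)/n^2$. The Efron–Stein inequality [2] gives $\mathrm{Var}(F)\le4\mathrm{Var}(Y)/n$. Since $|F|\le\overline Y$, we also have $|F/\overline Y-F|\le|1-\overline Y|$. □

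*Proof of Proposition 2.5.* Fix $\theta$, and take a sample of size $n$ or $n/2$. By Lemma A.5 and (7), the normalised criterion estimates $G(\theta)$ with root mean squared error at most $\kappa\sqrt{\alpha/2}$. Its error exceeds $\kappa$ with probability at most $\alpha/2$.

Apply this to $\theta_0$ on the full sample, and to $\hat\theta_s^A$ on $B$ given $A$. Coverage follows because $\widehat{\mathrm{Gi}}_s\ge G_n(\theta_0)/\overline Y$ and $G(\hat\theta_s^A)\le\mathrm{Gi}_{Y,X}$.

For the length, Theorem 2.2 and Lemma A.5 give $E|\widehat{\mathrm{Gi}}_s-\mathrm{Gi}_{Y,X}|\le\rho_n+\kappa$. Proposition A.4 gives $E|G_B(\hat\theta_s^A)/\overline Y_B-\mathrm{Gi}_{Y,X}|\le384\rho_n+\kappa$. □

## Appendix B: Lower bounds

In this appendix, $(X,Y)$ has law $P_n$ and $\Psi=\Psi_{P_n}$. Let $q:=\lfloor p/(2s)\rfloor$, which tends to infinity in both regimes. We hide an informative covariate among $q$ uninformative copies, separately in each of $s$ subpopulations.

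**Proposition B.1.** *Let $\mathrm I(Y;W|X)\le t'$ and $\delta:=\mathcal G(E[Y|X,W])-\mathcal G(M)$. There are laws $Q_0$ and $Q_J$, $J\in\{1,\dots,q\}^s$, in $\mathcal M(p,s)$, all extending $P_n$, such that:*

*(a) $\mathrm{Gi}(Q_0)=\mathcal G(M)$ and $\mathrm{Gi}(Q_J)=\mathcal G(M)+\delta$.*

*(b) $\Psi_{Q_0}(t)\le\Psi(t)$ and $\Psi_{Q_J}(t)\le\Psi(t+t')-\delta$ for all $t\ge0$.*

*(c) With $\overline Q:=q^{-s}\sum_JQ_J^{\otimes n}$, for every $0<\gamma\le1$,*

$$\mathrm{KL}(\overline Q\,\|\,Q_0^{\otimes n})\le\frac s\gamma\,q^{-\gamma}\exp\Big\{\frac ns\big(E[r^\gamma]-1\big)\Big\}.$$

*Proof.* Let $\mu(x,w):=E[Y|X=x,W=w]$. Under $Q_0$, draw $(X,Y)$ from $P_n$ and an independent label $C$, uniform on $\{1,\dots,s\}$. Given these, draw $W_1,\dots,W_q$ independently from the law of $W$ given $X$. The observed covariate vector $X^+\in\mathbb R^p$ consists of $X$, the $sq$ variables

$$X^{k,j}:=\mathbb 1\{C=k\}\,\mu(X,W_j),\qquad k\le s,\ j\le q,$$

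and zeros in the remaining positions.

Let $Q_J$ have density $r(X,Y,W_{J_C})$ with respect to $Q_0$. Under $Q_J$, the triple $(X,Y,W_{J_C})$ has the law of $(X,Y,W)$ and is independent of $C$. The other $W_j$ are still drawn from the law of $W$ given $X$. We use the same symbols for the induced laws of $(X^+,Y)$.

(a) Under $Q_0$, $E[Y|X^+]=M$. Under $Q_J$, the mean of $Y$ given $(X,C,W_1,\dots,W_q)$ is

$$\mu(X,W_{J_C})=\sum_{k=1}^sX^{k,J_k}.$$

This is a linear function of $s$ observed covariates, so it equals $E[Y|X^+]$. All the laws thus belong to $\mathcal M(p,s)$, and (a) holds.

(b) Under $Q_J$, data processing gives $\mathrm I(Y;X^+|X)\le E[\log r]\le t'$. Suppose that $\mathrm I(Y;\tilde W|X^+)\le t$. By the chain rule, $\mathrm I(Y;(X^+,\tilde W)|X)\le t+t'$. Hence $\mathcal G(E[Y|X^+,\tilde W])\le\mathcal G(M)+\Psi(t+t')$. Subtracting $\mathrm{Gi}(Q_J)$ proves the bound. Under $Q_0$, the same argument applies with $\mathrm I(Y;X^+|X)=0$.

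(c) Revealing all $C_i$ and $W_{ij}$ can only increase the divergence. The likelihood ratio then factorises as $\prod_kL_k$, where

$$L_k:=\frac1q\sum_{j=1}^qL_{kj},\qquad L_{kj}:=\prod_{i:\,C_i=k}r(X_i,Y_i,W_{ij}).$$

The divergence is the average over $J$ of $\sum_kE_J[\log L_k]$, where $E_J$ refers to $Q_J^{\otimes n}$. Condition on $(X_i,Y_i,C_i,W_{iJ_{C_i}})_{i\le n}$. Each $L_{kj}$ with $j\ne J_k$ then has mean one. By Jensen's inequality and $\log(1+x)\le x^\gamma/\gamma$,

$$E_J[\log L_k]\le E_J[\log(1+L_{kJ_k}/q)]\le\frac{E_J[L_{kJ_k}^\gamma]}{\gamma q^\gamma}=\frac1{\gamma q^\gamma}\Big(1+\frac{E[r^\gamma]-1}s\Big)^n .$$

Summing over $k$ gives the claim. □

To use (c) for a general law, we need an almost optimal $W$ with bounded density $r$.

**Lemma B.2.** *For every $t'\ge0$, there is a $W$ such that $\mathrm I(Y;W|X)\le t'$, $r\le n^2$ and $\delta\ge\Psi(t')-3/n$.*

*Proof.* Choose $W^0$ with information at most $t'$ such that $V:=E[Y|X,W^0]$ satisfies $\mathcal G(V)\ge\mathcal G(M)+\Psi(t')-1/n$. Let $U$ be the probability integral transform of $V$, randomised independently at atoms. Then $U$ is uniform, and

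$$\mathcal G(V)=E[V(2U-1)]=E[Y(2U-1)].$$

Using an independent coin, let $W=\lceil nU\rceil$ with probability $1-1/n$. Otherwise, draw $W$ uniformly from $\{1,\dots,n\}$. Data processing gives $\mathrm I(Y;W|X)\le t'$. As $P(W=w|X)\ge n^{-2}$, we have $r\le n^2$.

The variable $W$ is uniform, so $R(w):=E[\mathrm{sign}(w-W')]=(2w-1)/n-1$. Note that $|R(\lceil nU\rceil)-(2U-1)|\le1/n$. With $\tilde V:=E[Y|X,W]$,

$$\mathcal G(\tilde V)\ge\tfrac12E[(\tilde V-\tilde V')\,\mathrm{sign}(W-W')]=E[YR(W)]\ge(1-\tfrac1n)\{\mathcal G(V)-\tfrac1n\}\ge\mathcal G(V)-\tfrac2n .\qquad\square$$

**Proposition B.3.** *For large $n$, the laws of Proposition B.1 can be chosen in $\mathcal C_n$, with total variation distance $\mathrm{TV}(\overline Q,Q_0^{\otimes n})\to0$ and with gap*

$$\delta_n\ge(1-o(1))\Psi(t_n)-3/n\ \text{ under (R1)},\qquad\delta_n\ge c\,\Psi(t_n)\ \text{ under (R2)},$$

*where $c=c(\eta,\tau,v_0)>0$.*

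*Proof.* By Pinsker's inequality, the total variation tends to zero if the divergence does.

Assume (R1). Then $\omega_n:=\log q/(\log n)^2\to\infty$ and $\log q/\ell\to1$. Set

$$\epsilon:=\max(\omega_n^{-1/4},1/n),\qquad t':=(1-\epsilon)\frac{s\log q}n,\qquad\gamma:=\frac\epsilon{2+2\log n},$$

and take $W$ from Lemma B.2. By concavity, $\Psi(t')\ge(t'/t_n)\Psi(t_n)$, which gives the bound on $\delta_n$. By Proposition B.1(b) and subadditivity,

$$\Psi_{Q_J}(t_n)\le\Psi(t_n+t')-\Psi(t')+3/n\le\Psi(t_n)+3/n .$$

All the laws therefore lie in $\mathcal C_n$.

For real $u$, we have $u^2\le(2+u_+)(u-1+e^{-u})$. For $u\le0$, this follows from the exponential series. For $u>0$, it is equivalent to $(2+u)e^{-u}\ge2-u$, which follows by differentiation. Take $u=\log r\le2\log n$ and use $E[1/r]\le1$. This gives $E[\log^2r]\le(2+2\log n)t'$.

Since $\gamma\log r\le1$ and $e^x\le1+x+x^2$ for $x\le1$, we obtain $E[r^\gamma]-1\le\gamma(1+\epsilon)t'$. Proposition B.1(c) then yields

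$$\mathrm{KL}(\overline Q\,\|\,Q_0^{\otimes n})\le\frac s\gamma\exp\Big\{-\frac{\epsilon^3\log q}{2+2\log n}\Big\}.$$

Here $\log(s/\gamma)=O(\log n)$, while $\epsilon^3\log q\ge\omega_n^{1/4}(\log n)^2$. The bound tends to zero.

Assume now (R2), and set $t':=s\log p/(6n)$. Then $t'\to0$, $t'\le t_n$, and $t'/t_n$ is bounded below in terms of $\eta$. By Lemma A.3(a), there is a $W$ with $E[r]\le1+t'$, information at most $t'$, and $\delta_n\ge\Omega_\tau(t')/8$. For large $n$, concavity, Lemma A.3(b) and (9) give

$$\frac{t'}{8t_n}\Psi(t_n)\le\Psi(t'/8)\le\tfrac12\Omega_\tau(t')+\tfrac12\tau t'\le\Big(\frac12+\frac{\tau^2}{v_0}\Big)\Omega_\tau(t').$$

This proves the bound on $\delta_n$. The laws lie in $\mathcal C_n$ because $\Psi_{Q_J}(t_n)\le\Psi(2t_n)\le2\Psi(t_n)$. Finally, apply Proposition B.1(c) with $\gamma=1$ and $q\ge p/(4s)$. The divergence is at most $4s^2p^{-5/6}\le4p^{-1/6}$, which tends to zero. □

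*Proof of Theorem 3.1.* Suppose that $\sqrt n\,\Psi(t_n)\to0$. Every sequence $Q_n\in\mathcal C_n$ then satisfies (4), so (6) holds for $\widehat{\mathrm{Gi}}_s$. The variances $\sigma_\zeta^2$ are uniformly bounded. Along any subsequence on which they converge, Lindeberg's theorem gives the corresponding normal limit, possibly degenerate. Thus $\mathcal C_n$ admits root-$n$ normal inference.

Suppose instead that $\sqrt n\,\Psi(t_n)\not\to0$. By Proposition B.3, there is $a>0$ such that $\sqrt n\,\delta_n\ge4a$ along a subsequence. Assume that $\hat T_n$ has the stated property, with $\sigma_n(Q)\le\bar\sigma$ for some $\bar\sigma>0$. Consider the event

$$\big\{\sqrt n\,[\hat T_n-\mathrm{Gi}(Q_0)]\le2a\big\}.$$

Along the subsequence, its probability under $Q_0^{\otimes n}$ is at least $\Phi(a/\bar\sigma)-o(1)$. Under any sequence of laws $Q_J^{\otimes n}$, and hence under $\overline Q$, it is at most $\Phi(-a/\bar\sigma)+o(1)$. This contradicts $\mathrm{TV}(\overline Q,Q_0^{\otimes n})\to0$. □

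*Proof of Theorem 3.2.* For any estimator $\hat T$, integrate the triangle inequality against the minimum of the measures $Q_0^{\otimes n}$ and $\overline Q$. This gives

$$E_{Q_0}|\hat T-\mathrm{Gi}(Q_0)|+E_{\overline Q}|\hat T-\mathrm{Gi}(Q_0)-\delta_n|\ge\delta_n\{1-\mathrm{TV}(\overline Q,Q_0^{\otimes n})\}.$$

Hence $\mathcal R_n\ge(\frac12-o(1))\delta_n$, and Proposition B.3 gives both lower bounds.

For $Q\in\mathcal C_n$, Theorem 2.2(a) and (7) give

$$-1/n\le E_Q[G_n(\hat\theta_s)]-\mathrm{Gi}(Q)\le c_0\Psi(t_n)+3/n .$$

Together with Lemma A.5, this yields

$$E_Q\big|\widehat{\mathrm{Gi}}_s-\tfrac12c_0\Psi(t_n)-\mathrm{Gi}(Q)\big|\le\tfrac12c_0\Psi(t_n)+\frac3n+3\sqrt{\frac{\mathrm{Var}(Y)}n},$$

which proves both upper bounds. □
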